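# Interval Prediction in Online Microgrid Generation Scheduling: The Price of the Second Generator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online scheduler in a microgrid decides in every time slot how many generators to run, and pays for each start-up. Hajiesmaili, Chau, Chen and Huang proposed giving it an interval for each future demand, and showed that their competitive ratio of 2.128 is preserved. We ask how much such intervals can help, as a function of the ratio ρ between their two ends. We consider $N$ identical fast-responding generators and known prices, and take the worst case over the cost parameters.

For one generator and ρ ≤ 2.618, the best deterministic ratio tends to √ρ as the prediction window grows. For every $N\ge2$ the ratio does not approach 1 as the intervals shrink. The best deterministic ratio is **exactly 2 for all 1 < ρ ≤ 2**, and the best randomized ratio is **exactly 4/3 for all 1 < ρ ≤ 5/4**. Our algorithms attain these values with windows of 6 and 21 break-even times, respectively, and the lower bounds hold even with an unlimited window. The lower bounds use grid prices that are high relative to the cost of generation. For deterministic algorithms with an unlimited window, we show that the transition from 1 to 2 occurs where ρ − 1 is of the order of the generation-to-grid price ratio.

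**Keywords:** Microgrids; energy generation scheduling; interval prediction; competitive analysis; randomized online algorithm

## 1. INTRODUCTION

A microgrid meets its electricity and heat demand from local generators and from external suppliers. Starting a generator is expensive, so a good schedule depends on future net demand, which renewable sources make hard to predict.

Without predictions, the algorithm CHASE achieves the optimal deterministic competitive ratio of 3 [8]. With exact predictions, the ratio tends to 1 as the window grows [8, 9]. Hajiesmaili et al. [5] introduced a model between these extremes, in which each demand in the window is known to lie in an interval. Their algorithm *i*CHASE does well on traces. Its guarantee, however, is the same 2.128 as that of their prediction-free algorithm *r*CHASE, however narrow the intervals are.

This paper studies two questions about that model.

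1. **Width.** If each upper bound is at most ρ times the lower bound, what is the best competitive ratio? Does it tend to 1 as ρ → 1?
2. **Number of generators.** The algorithms of [5, 8] extend to many generators without loss by slicing the demand into layers. Does the benefit of a narrow interval survive this step?

The second question matters because layers do not inherit narrow intervals. If the generator capacity is $L$ and the demand lies in $[L,\rho L]$, then the second layer has demand in $[0,(\rho-1)L]$. We show that no algorithm can avoid the resulting loss, and we determine its size.

**Summary of contributions.** Prices are known within the window, and ratios are worst-case over the cost parameters. Let $W$ be the break-even time, that is, the number of idle slots that cost as much as one start-up.

- For one generator, the best deterministic ratio tends to √ρ as the window grows, for all $\rho\le(3+\sqrt5)/2$ (Theorem 1).
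- For $N\ge2$ and a window of at least $6W$ slots, the best deterministic ratio is exactly 2 for all $1<\rho\le2$ (Theorem 2). In the worst case, a ±0.01% forecast is thus worth no more than a ±33% forecast.
- For $N\ge2$ and a window of at least $21W$ slots, the best randomized ratio is exactly 4/3 for all $1<\rho\le5/4$ (Theorem 3).
- For an unlimited window, we bound the best deterministic ratio in terms of the price ratio α, which locates the transition at $\rho-1=\Theta(\alpha)$ (Theorem 4).

| Reference | Future information | Deterministic | Randomized |
|---|---|---|---|
| Lu et al. [8] | none | 3 (optimal) | – |
| Albers and Quedenfeld [1] | none | 3 | 2 |
| Menati et al. [9] | exact | tends to 1 with the window | – |
| Hajiesmaili et al. [5] | intervals | – | 2.128 |
| This work, $N=1$ | intervals, ρ ≤ 2.618 | tends to √ρ with the window (optimal) | – |
| This work, $N\ge2$ | intervals, ρ > 1 | 2 (optimal; ρ ≤ 2, window $6W$) | 4/3 (optimal; ρ ≤ 5/4, window $21W$) |

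*Table 1: Competitive ratios in previous work and in this work.*

Sec. 2 discusses related work, and Sec. 3 defines the problem. Sec. 4 develops the offline structure. Secs. 5 and 6 treat deterministic and randomized algorithms, Sec. 7 considers the price ratio, and Sec. 8 concludes.

## 2. RELATED WORK

**Generation scheduling and right-sizing.** The model and the layering are due to Lu et al. [8]. Menati et al. [9] improve the bounds for exact predictions. The problem is a metrical task system [4] and a special case of discrete data-center right-sizing. For right-sizing, Albers and Quedenfeld [1], building on Bansal et al. [2], give an optimal 2-competitive randomized algorithm without predictions. Our randomized algorithm starts from the known rule that makes the on-probability linear in the work function (see [2, 3]). Our deterministic lower bound for $N\ge2$ applies the adversary of [4, 8] to the second layer.

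**Interval predictions.** The ski-rental bound in [5, Theorem 4] is at most √ρ, and Theorem 1 extends this to the full scheduling problem. Sun et al. [11] give optimal algorithms for ski rental and online search with probabilistic interval predictions. Shi et al. [10] and Johnson et al. [6] use uncertainty sets in problems with switching costs and continuous decisions. Optimizing for a midpoint scenario is a standard device in robust optimization [7]. We know of no earlier result giving the optimal ratio of generation scheduling in terms of the interval width, or showing that it is discontinuous.

## 3. ENERGY GENERATION SCHEDULING PROBLEM

### 3.1 System Model

**Demand and generation.** In slot $t\in\{1,\dots,T\}$ the input $\sigma(t)=(a(t),h(t),p(t))$ consists of the net electricity demand, the heat demand and the grid price, all nonnegative. External heat costs $c_g$ per unit. There are $N$ identical generators. Each has capacity $L$, start-up cost $\beta>0$, running cost $c_m>0$ per slot, cost $c_o$ per unit of output, and heat recovery efficiency η. As in [5], there are no ramping or minimum on/off constraints.

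**Interval prediction.** In slot $t$ the algorithm sees $\sigma(t)$. For every $\tau\le t+\omega$ it has also been given the price $p(\tau)$ and bounds satisfying

$$\underline a(\tau)\le a(\tau)\le\overline a(\tau)\le\rho\,\underline a(\tau),\qquad \underline h(\tau)\le h(\tau)\le\overline h(\tau)\le\rho\,\underline h(\tau).$$

We call ρ the *width* and ω the *window*. A ±ε forecast has $\rho=(1+\varepsilon)/(1-\varepsilon)$. Slots after $T$ are announced with zero demand.

### 3.2 Problem Definition

Running $y$ generators for one slot costs

$$\psi(\sigma,y)=c_my+\min_{0\le u\le Ly}\big\{c_ou+p[a-u]^++c_g[h-\eta u]^+\big\}.$$

The goal is to choose $y(t)\in\{0,\dots,N\}$, with $y(0)=0$, so as to minimize

$$\mathsf{cost}(y)=\sum_{t=1}^T\Big\{\psi(\sigma(t),y(t))+\beta[y(t)-y(t-1)]^+\Big\}.$$

An algorithm is $R$-competitive if its expected cost ALG is at most $R$ times the offline optimum OPT, on every input fixed in advance. Except in Sec. 7, this must hold for all cost parameters. We scale costs so that $\beta=1$, and write $c=c_m$ and $W=\lceil 1/c\rceil$.

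## 4. STRUCTURE OF THE OFFLINE SOLUTIONS

### 4.1 Layers

The marginal saving of local generation at output level $v$ is

$$m(v)=\big[p\,\mathbf 1\{v<a\}+\eta c_g\mathbf 1\{\eta v<h\}-c_o\big]^+,$$

which is nonincreasing in $v$. The *rent* of layer $k$ is $r_k=\int_{(k-1)L}^{kL}m(v)\,dv$, so $r_1\ge r_2\ge\cdots$. By convexity of the dispatch cost in $u$,

$$\psi(\sigma,y)=\psi_0(\sigma)+cy+\sum_{k=y+1}^Nr_k,\qquad\text{where }\psi_0(\sigma)=\psi(\sigma,N)-cN\ge0.$$

For a finite set $A$ of slots, let $n(A)$ be its number of *runs* (maximal intervals). For a nonnegative sequence $f$ vanishing after $T$, define

$$f(A)=\sum_{t\in A}f(t),\qquad \Psi(A)=c|A|+n(A),\qquad C_f(A)=\Psi(A)+f(A^c).$$

Let $\mathrm{OPT}_k=\min_AC_{r_k}(A)$.

**LEMMA 1** (layering, [8]). *For any sets $A_1,\dots,A_N$, the schedule $y=\sum_k\mathbf 1_{A_k}$ costs at most $\sum_t\psi_0(\sigma(t))+\sum_kC_{r_k}(A_k)$. Equality holds if $A_1\supseteq\dots\supseteq A_N$. Hence $\mathrm{OPT}=\sum_t\psi_0(\sigma(t))+\sum_k\mathrm{OPT}_k$.*

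PROOF. The inequality holds because $r_k$ is nonincreasing in $k$ and $[\cdot]^+$ is subadditive. Both steps are tight for nested sets, and every schedule arises from the nested sets $\{t:y(t)\ge k\}$. □

To prove a ratio $R\ge1$, it therefore suffices to show $\sum_kC_{r_k}(A_k)\le R\sum_k\mathrm{OPT}_k$. Let $\underline r_k\le r_k\le\overline r_k$ be the rents at the lower and upper demand bounds.

**LEMMA 2.** *In every slot:*

*(i) $\overline r_1\le\rho\,\underline r_1$;*

*(ii) if $\rho\le2$, then $\overline r_{2j-1}+\overline r_{2j}\le2\underline r_j$ for all $j\ge1$;*

*(iii) if $\rho\le5/4$, then $\overline r_k\le\underline r_{\lfloor4k/5\rfloor}$ for all $k\ge2$.*

PROOF. The marginal savings at the two bounds satisfy $\overline m(v)\le\underline m(v/\rho)$, and $\underline m$ is nonincreasing. Integrating over $[0,L]$ gives (i). Integrating $\overline m(v)\le\underline m(v/2)$ over $[(2j-2)L,2jL]$ gives (ii). For (iii), put $j=\lfloor4k/5\rfloor$. For $s\in[0,1]$ we have $\frac45(k-s)\ge j-s$, so $\overline m((k-s)L)\le\underline m((j-s)L)$. Integrate over $s$. □

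### 4.2 Plans Computable in a Finite Window

The function Ψ is submodular, since $n(A)=\sum_t[\mathbf 1_A(t)-\mathbf 1_A(t-1)]^+$. This yields the usual monotonicity of minimizers [12]. Let $f\le g$, let $A$ be an inclusion-minimal minimizer of $C_f$, and let $B$ minimize $C_g$. Then

$$C_f(A\cap B)-C_f(A)\le\Psi(B)-\Psi(A\cup B)+g(A\setminus B)=C_g(B)-C_g(A\cup B)\le0,$$

so $A\subseteq B$. Hence $C_f$ has a smallest minimizer $\mathrm{opt}(f)$, and $\mathrm{opt}(f)$ is monotone in $f$. We write $Z_k=\mathrm{opt}(r_k)$.

The set $\mathrm{opt}(f)$ can depend on the distant future when rents stay close to $c$. We remove this dependence by a monotone perturbation that creates planning horizons, in the spirit of [13]. Fix an integer $\kappa\ge2$, put $\mu=(\kappa+1)/(\kappa-1)$, and cut time into blocks of $K=\kappa W$ slots. On each block $B$, set

$$\tilde f=\begin{cases}f&\text{if }f(B)\ge cK+1,\\ f/\mu&\text{otherwise,}\end{cases}\qquad\text{and define}\quad\mathrm{Plan}(f)=\mathrm{opt}(\tilde f).$$

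With an unlimited window we may take $\mu=1$ and $\tilde f=f$.

**LEMMA 3.** *Let $P=\mathrm{Plan}(f)$, and let $Z$ be any finite set of slots.*

*(a) $\Psi(P)\le\Psi(Z)+f(P\setminus Z)$.*

*(b) $f(Z\setminus P)\le\mu\,(\Psi(Z)-\Psi(Z\cap P))$.*

*(c) If $f\le g$, then $P\subseteq\mathrm{Plan}(g)$ and $P\subseteq\mathrm{opt}(g)$.*

*(d) Consecutive runs of $P$ are separated by at least $1/c$ slots.*

*(e) The part of $P$ in the first $i$ blocks depends only on $f$ in the first $i+1$ blocks.*

PROOF. We have $f/\mu\le\tilde f\le f$, and $f\le g$ implies $\tilde f\le\tilde g$. This gives (c). Part (a) follows from $C_{\tilde f}(P)\le C_{\tilde f}(Z)$. Comparing $P$ with $P\cup Z$ gives

$$\tilde f(Z\setminus P)\le\Psi(P\cup Z)-\Psi(P)\le\Psi(Z)-\Psi(Z\cap P),$$

which proves (b). Filling a shorter gap would lower the cost, which proves (d).

For (e), let $b(t)$ be the amount by which being on at $t$ lowers the optimal cost of the later slots under $\tilde f$. Dynamic programming gives

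$$b(t-1)=\min\{1,[b(t)+\tilde f(t)-c]^+\},\qquad t\in P\iff\mathbf 1_P(t-1)+\tilde f(t)-c+b(t)>1.$$

Since $cK\ge\kappa$, we have $(cK+1)/\mu\le cK-1$. So the sum of $\tilde f(t)-c$ over any block is at least 1 or at most −1.

Run the recursion for $b$ backwards through a block. In the first case the trajectory started at 0 reaches 1. In the second case the trajectory started at 1 reaches 0. The recursion is monotone, so in both cases all trajectories merge. Thus the value of $b$ at the end of block $i$ depends only on block $i+1$. □

By (e), a plan computed from the forecasts can be followed online whenever $\omega\ge2K$.

**LEMMA 4.** *Let $\lambda\ge1$, and suppose that $f\le\lambda r$ and $r\le(\lambda/\mu)f$. Then for $P=\mathrm{Plan}(f)$ and every finite $Z$,*

$$C_r(P)\le\lambda\,C_r(Z)-(\lambda-1)\Psi(Z\cap P).$$

PROOF. Lemma 3(a), applied to $Z\cap P$, gives $\Psi(P)\le\Psi(Z\cap P)+\lambda r(P\setminus Z)$. Lemma 3(b) gives $r(Z\setminus P)\le\lambda(\Psi(Z)-\Psi(Z\cap P))$. Add these two bounds and the remaining rent $r((Z\cup P)^c)$. □

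If $\rho=1$, applying Lemma 4 to each layer gives the ratio μ. So with exact predictions the ratio tends to 1 for every $N$, as is known from [8].

## 5. DETERMINISTIC ONLINE ALGORITHMS

### 5.1 One Generator

**THEOREM 1.** *Let $N=1$. For every $\rho\ge1$ and integer $\kappa\ge2$, a deterministic algorithm with window $\omega\ge2\kappa W$ is $\sqrt{\rho(\kappa+1)/(\kappa-1)}$-competitive. If $\rho\le(3+\sqrt5)/2$, no deterministic algorithm has ratio below $\sqrt\rho$, even with an unlimited window.*

PROOF. Follow $\mathrm{Plan}(\sqrt{\mu/\rho}\;\overline r_1)$. By Lemma 2(i), Lemma 4 applies with $\lambda=\sqrt{\rho\mu}$, which proves the upper bound.

For the lower bound let $s=\sqrt\rho$, so that $s^2-1\le s$. Take $T$ slots, $c=1/T^2$, $c_o=c_g=0$ and no heat demand. Announce the demand interval $[L/\rho,L]$, with a price that makes the rent range over $[1/(sT),\,s/T]$. Present the high demand up to and including the first slot in which the generator is on, and the low demand afterwards.

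If the generator never starts, then $\mathrm{ALG}=s$ and $\mathrm{OPT}\le1+1/T$. If it first starts in slot $j+1$, then $\mathrm{ALG}\ge1+sj/T$. Comparing with the schedule that stays off,

$$s\cdot\mathrm{OPT}\le1+(s^2-1)\frac{j+1}T\le\mathrm{ALG}+\frac sT.$$

In both cases the ratio is at least $s/(1+s/T)$. Let $T\to\infty$. □

### 5.2 Two or More Generators

Define the *upper plans* $F_k=\mathrm{Plan}(\overline r_k)$. By Lemma 3(c), $F_1\supseteq F_2\supseteq\cdots$. The algorithm *u*PLAN runs generator $k$ exactly on $F_k$. It needs neither ρ nor the lower ends of the intervals.

**THEOREM 2.** *Let $N\ge2$. If $\rho\le2$ and $\omega\ge6W$, then uPLAN with $\kappa=3$ is 2-competitive. For every $\rho>1$, no deterministic algorithm has ratio below 2, even with an unlimited window.*

PROOF. *Upper bound.* Here $\mu=2$. We charge the on-costs of generators $2j-1$ and $2j$ to layer $j$. Let $k\le N$ be one of these two indices. Since $F_k\subseteq F_j$, Lemma 3(a) applied to $Z_j\cap F_j$ gives

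$$\Psi(F_k)\le\Psi(Z_j\cap F_j)+\overline r_k(F_j\setminus Z_j).$$

Summing and using Lemma 2(ii),

$$\sum_{k=1}^N\Psi(F_k)\le2\sum_{j=1}^N\big[\Psi(Z_j\cap F_j)+r_j(F_j\setminus Z_j)\big].$$

Lemma 3(b) bounds the rent paid in layer $j$:

$$r_j(F_j^c)\le2\big[\Psi(Z_j)-\Psi(Z_j\cap F_j)\big]+r_j\big((Z_j\cup F_j)^c\big).$$

Adding these bounds gives at most $2\sum_j[\Psi(Z_j)+r_j(Z_j^c)]=2\sum_j\mathrm{OPT}_j$.

*Lower bound.* We may assume $\rho\le2$. Choose $0<c<H<1$ and set

$$c_o=c_g=0,\qquad h\equiv0,\qquad p\equiv\frac H{(\rho-1)L},\qquad a(t)\in\{L,\rho L\}.\tag{1}$$

The interval $[L,\rho L]$ is announced for every slot. Call a slot *high* if $a(t)=\rho L$, and *low* otherwise. Then $\psi_0=0$ and $r_1\ge H>c$. The rent $r_2$ is $H$ in high slots and 0 in low slots, and all other rents vanish. Every schedule pays at least $cT$ in layer 1, and $\mathrm{OPT}_1\le cT+1$.

Make slot $t$ high exactly when $y(t-1)\le1$. Let $A=\{t:y(t)\ge2\}$, let $s=n(A)$, and let ν be the number of high slots. Exactly $s$ high slots lie in $A$, and $|A|\ge T-\nu$. Therefore

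$$C_{r_2}(A)\ge H(\nu-s)+c(T-\nu)+s.$$

Staying off gives $\mathrm{OPT}_2\le H\nu$. Running exactly in the high slots, which form at most $s+1$ runs, gives $\mathrm{OPT}_2\le c\nu+s+1$. Hence

$$\mathrm{ALG}\ge cT+C_{r_2}(A)\ge2cT+2\,\mathrm{OPT}_2-1-Hs-2c\nu.$$

Also $s\le\mathrm{ALG}$ and $H\nu\le H(\nu-s)+s\le\mathrm{ALG}$. It follows that

$$(1+H+2c/H)\,\mathrm{ALG}\ge2\,\mathrm{OPT}-3.\tag{2}$$

Since $\mathrm{OPT}\ge cT$, the claim follows by letting $T\to\infty$ and then $H\to0$, with $c=H^2$. □

## 6. RANDOMIZED ONLINE ALGORITHM

On the instance (1), keeping the second generator on is bad when high slots are rare. Reacting to the demand is bad when they come in frequent bursts. Our algorithm mixes these two behaviors.

The difficulty is to do this in all layers at once, because the slack of the first layer is used up in paying for the second. Each higher layer must therefore earn slack of its own. It does so by starting early when the lower bounds show that its generator will soon be needed.

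**THEOREM 3.** *Let $N\ge2$. If $\rho\le5/4$ and $\omega\ge21W$, then the algorithm bCHASE below is 4/3-competitive. For every $\rho>1$, no randomized algorithm has ratio below 4/3, even with an unlimited window.*

### 6.1 The Algorithm

Take $\kappa=7$, so that $\mu=4/3$. Define the *lower plans* $S_k=\mathrm{Plan}(\underline r_k)$. By Lemma 3(c), $S_k\subseteq Z_k\cap F_k$. Generator $k$ will be on throughout $S_k$ and off outside $F_k$.

Fix a layer and drop its index. Put $x(0)=0$, and $x(t)=w(t)=0$ for $t\notin F$. For $t\in F$, put

$$w(t)=\begin{cases}1+c-x(t-1)&t\in S,\\ \min\{r(t),\,1+c-x(t-1)\}&t\notin S,\end{cases}\qquad x(t)=[x(t-1)+w(t)-c]^+.\tag{3}$$

Then $0\le x\le1$, and $x=1$ on $S$. The quantity $x-1$ is the cumulative cost difference Δ of CHASE, for the problem restricted to the band between $S$ and $F$.

Let $J$ be a run of $S$ with first slot $e$. Consider the slots $t\le e$ that lie in the same run of $F$ as $J$ and come after all earlier runs of $S$. Let $s$ be the first of them that satisfies

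$$x(t-1)+w(t)\ge c\,(e-t).\tag{4}$$

Such a slot exists because $t=e$ qualifies. The *episode* of $J$ extends from $s$ to the last slot of $J$. Episodes are disjoint. Set $q(t)=1$ in episodes and $q(t)=x(t)$ elsewhere.

```
Algorithm 1: bCHASE
  once: draw U uniformly from [0,1)
        independently, set mode to PLAN with probability 1/3, else to TRACK
  in each slot t:
     generator 1 is on iff t ∈ F_1
     for k = 2,...,N:
        update x_k(t) and q_k(t) by (3) and (4)
        if mode = PLAN:  generator k is on iff t ∈ F_k
        if mode = TRACK: generator k is on iff U < q_k(t)
```

The left side of (4) is at most $1+c$, so only runs with $e\le t+W+1\le t+K$ matter in slot $t$. By Lemma 3(e), a window of $3K=21W$ slots suffices.

### 6.2 Competitive Analysis

For $S\subseteq A\subseteq F$, call $\Psi(A)+r(F\setminus A)$ the *band cost* of $A$. Let $O=\sum_tw(t)$.

**LEMMA 5.** *For any finite sets $S\subseteq F$, the minimum band cost equals $O$.*

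PROOF. Let $V_0(t)$ be the least band cost up to slot $t$. Let $V_1(t)$ be the same minimum with a surcharge of 1 if $t\notin A$. We show by induction that $V_0(t)=\sum_{\tau\le t}w(\tau)$ and $V_1(t)=V_0(t)+1-x(t)$.

The step is immediate for $t\notin F$. For $t\in F$, being on costs $V_1(t-1)+c$. Being off is allowed when $t\notin S$, and costs $V_0(t-1)+r(t)$. Thus $V_0(t)=V_0(t-1)+w(t)$, and

$$V_1(t)=\min\{V_1(t-1)+c,\;V_0(t)+1\}=V_0(t)+1-x(t).\qquad\square$$

Define $\Gamma(A)=\Psi(A)+c|A|=2c|A|+n(A)$.

**LEMMA 6.** *The expected band cost $E$ of a layer in mode TRACK satisfies*

$$E\le2O-\tfrac12\Gamma(S)\qquad\text{and}\qquad E\le2O-\tfrac34\Gamma(S)+\tfrac12c|F|.$$

PROOF. The expected cost of a slot $t\in F$ is

$$[q(t)-q(t-1)]^++cq(t)+r(t)(1-q(t)).$$

We use the potential $\Phi(t)=x(t)^2/2$. Note that $q=x$ outside episodes and in the last slot of each episode.

*A slot of $F$ outside the episodes.* By (3), we have

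- $[x(t)-x(t-1)]^+\le w(t)$;
- $r(t)(1-x(t))=w(t)(1-x(t))$, since $w(t)<r(t)$ forces $x(t)=1$;
- $\Phi(t)-\Phi(t-1)\le(x(t)-x(t-1))\,x(t)=(w(t)-c)\,x(t)$.

So the cost plus the change in potential is at most $2w(t)$.

*An episode.* Let $J$, $e$ and $s$ be as in Sec. 6.1, and put $\xi=x(s-1)$ and $g=e-s$. We claim that $\xi\le cg$. If $s-1\notin F$, then $\xi=0$. If $s-1\in S$, then $cg\ge1$ by Lemma 3(d). Otherwise (4) failed in slot $s-1$, and (3) gives the claim.

By (4) and induction, $x(t-1)+w(t)-c\ge c(e-t-1)\ge0$ for $s\le t<e$. On $J$ the left side equals 1. The truncation in (3) is therefore inactive during the episode, and the sum of $w$ over the episode is

$$D=1-\xi+cg+c|J|.$$

This is also the expected cost of the episode. The potential rises by $(1-\xi^2)/2$. So the cost plus the change in potential falls short of $2D$ by

$$D-\frac{1-\xi^2}2=\frac12+c|J|+(cg-\xi)+\frac{\xi^2}2\ge\frac12+c|J|.$$

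*Summation.* The potential is 0 just before each run of $F$. Let $\Phi^*$ be the sum of Φ over the last slots of these runs. Then

$$E\le2O-\tfrac12\Gamma(S)-\Phi^*.\tag{5}$$

Since $\Phi^*\ge0$, the first inequality follows.

For the second, consider a run of $S$. Let $d$ be the number of slots after it, up to the next run of $S$ or the end of its run of $F$, whichever comes first. In the former case $cd\ge1$. In the latter case $x\ge1-cd$ in the last slot of the run of $F$, and there $\Phi\ge x-\frac12\ge\frac12-cd$. Summing over the runs of $S$,

$$\Phi^*+c|F\setminus S|\ge\tfrac12n(S),\qquad\text{that is,}\qquad\Phi^*\ge\tfrac12\Gamma(S)-c|F|.$$

Average this with $\Phi^*\ge0$ and substitute in (5). □

PROOF OF THEOREM 3 (upper bound). Let $\mathrm{ALG}_k$ be the expected value of $C_{r_k}$ on the set of slots in which generator $k$ is on.

For $k\ge2$ we have $\mathrm{ALG}_k=\frac13\Psi(F_k)+\frac23E_k+r_k(F_k^c)$. Lemma 5, applied to $Z_k\cap F_k$, and Lemma 3(b) give

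$$O_k\le\Psi(Z_k\cap F_k)+r_k(F_k\setminus Z_k),$$

$$r_k(F_k^c)\le\tfrac43\big[\Psi(Z_k)-\Psi(Z_k\cap F_k)\big]+r_k\big((Z_k\cup F_k)^c\big).$$

Hence $\frac43O_k+r_k(F_k^c)\le\frac43\mathrm{OPT}_k$. Write $\Gamma_k=\Gamma(S_k)$. Using the first inequality of Lemma 6 for $k=2$ and the second for $k\ge3$, we obtain

$$\mathrm{ALG}_2\le\tfrac43\mathrm{OPT}_2+\tfrac13\big[\Psi(F_2)-\Gamma_2\big],\tag{6}$$

$$\mathrm{ALG}_k\le\tfrac43\mathrm{OPT}_k+\tfrac13\big[\Gamma(F_k)-\tfrac32\Gamma_k\big]\qquad(k\ge3).\tag{7}$$

For layer 1, Lemma 4 applies with $f=\overline r_1$ and $\lambda=4/3$. By Lemmas 2(iii) and 3(c), $F_2\subseteq S_1\subseteq Z_1\cap F_1$. So Lemma 3(a) gives $\Psi(F_2)\le\Psi(Z_1\cap F_1)$, and

$$\mathrm{ALG}_1\le\tfrac43\mathrm{OPT}_1-\tfrac13\Psi(F_2).\tag{8}$$

By Lemma 3(a), Γ is monotone under inclusion of plans. Thus $\Gamma_2\ge\Gamma_3\ge\cdots$, and Lemmas 2(iii) and 3(c) give $\Gamma(F_k)\le\Gamma_{\lfloor4k/5\rfloor}$.

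As $k$ ranges over $3,\dots,N$, the index $\lfloor4k/5\rfloor$ lies in $\{2,\dots,N\}$. It takes each multiple of 4 at most twice and every other value at most once. Since $\Gamma_{4i}\le\frac12(\Gamma_{4i-1}+\Gamma_{4i})$,

$$\sum_{k=3}^N\Gamma(F_k)\le\Gamma_2+\frac32\sum_{k=3}^N\Gamma_k.$$

Adding (6), (7) and (8) now gives $\sum_k\mathrm{ALG}_k\le\frac43\sum_k\mathrm{OPT}_k$. □

### 6.3 The Lower Bound

PROOF OF THEOREM 3 (lower bound). Assume $\rho\le2$ and use the instance (1). Let $X(t)$ indicate that slot $t$ is high. Draw $X$ as a stationary Markov chain that moves from 0 to 1 with probability $c$, and from 1 to 0 with probability $H$. Then $\pi=\Pr[X(t)=1]=c/(c+H)$. By Yao's principle, it suffices to compare the expected cost of a deterministic algorithm with the expected optimum.

*Online cost.* Let $z(t)=\mathbf 1\{y(t)\ge2\}$, which is a function of $X(1),\dots,X(t)$. Layer 2 costs at least

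$$\sum_{t=1}^T\Big\{HX(t)(1-z(t))+cz(t)+X(t)\big(z(t)-z(t-1)\big)\Big\}.$$

The Markov property gives

$$\mathbb E[X(t+1)z(t)]=\mathbb E\big[z(t)\big((1-H)X(t)+c(1-X(t))\big)\big].$$

Shift the index in the terms $X(t)z(t-1)$, and subtract the nonnegative term $X(T+1)z(T)$. The expected cost of layer 2 is then at least $\sum_t\mathbb E[HX(t)+cX(t)z(t)]\ge H\pi T$. Therefore

$$\mathbb E[\mathrm{ALG}]\ge cT\Big(1+\frac H{c+H}\Big).$$

*Offline cost.* Apply (3) and Lemma 5 to layer 2, with $S=\emptyset$ and $F=\{1,\dots,T\}$. In low slots $w(t)=0$. In high slots $w(t)=c+d(t)$, where $d(t)=x(t)-x(t-1)\in[0,H]$. Define

$$\Lambda(t)=X(t+1)(1-x(t))-x(t)^2/2\in[-\tfrac12,1].$$

Condition on $X(1),\dots,X(t)$. If slot $t$ is low, the expected value of $\Lambda(t)-\Lambda(t-1)$ is

$$c(1-x(t))+\tfrac12\big(x(t-1)^2-x(t)^2\big)\le c+c^2.$$

If slot $t$ is high, it is

$$-d(t)-H(1-x(t))-d(t)x(t)+\tfrac12d(t)^2\le-(2-H)\,d(t).$$

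Summing over $t$ gives $(2-H)\,\mathbb E\sum_tX(t)d(t)\le(c+c^2)T+\frac32$. Together with $\mathrm{OPT}_1\le cT+1$, this yields

$$\mathbb E[\mathrm{OPT}]\le cT\Big(1+\frac{1+c}{2-H}+\pi\Big)+3.$$

Put $c=H^2$, and let $T\to\infty$ and then $H\to0$. The ratio of the two bounds tends to $2/(3/2)=4/3$. □

**Remarks.** The value 4/3 does not persist for all widths. For an integer $M$ with $2\le M\le\min\{N,\rho\}$, take $a(t)\in\{L,ML\}$ and $p=H/L$. The argument above then applies to each of the layers $2,\dots,M$, and gives the lower bound $2M/(M+1)$. In particular, the randomized ratio is at least 3/2 when $N\ge3$ and $\rho\ge3$.

## 7. THE EFFECT OF THE PRICE RATIO

Like the ratios 3 and 2.128, the values above are worst cases over the price ratio

$$\alpha=\frac{c_o+c_m/L}{P_{\max}+\eta c_g}\in(0,1]$$

of [8], where $P_{\max}$ bounds the grid price. For fixed α, the jump at $\rho=1$ becomes a transition of width $\Theta(\alpha)$.

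**THEOREM 4.** *Let $N\ge2$ and $1<\rho\le2$, and let the window be unlimited. The best deterministic ratio $R$ over instances with price ratio α satisfies*

$$\frac2{1+2\alpha/(\rho-1)}\le R\le\min\Big\{2,\;1+\frac{\rho-1}\alpha\Big\}.$$

PROOF. The lower bound is trivial unless $\alpha<\rho-1$. In that case use the instance (1), where $c/H=\alpha/(\rho-1)$. Let $T\to\infty$ and then $H\to0$ in (2).

The upper bound of 2 is Theorem 2. For the other bound, run *u*PLAN with $\mu=1$. By Lemma 1, its schedule is optimal for the upper demands. Let $G=\sum_t(p(t)a(t)+c_gh(t))$. Raising the demands to their upper bounds never lowers the cost of a schedule, and raises it by at most $(\rho-1)G$. Hence $\mathrm{ALG}\le\mathrm{OPT}+(\rho-1)G$.

Finally, a slot with local output $u$ costs at least

$$(c_o+c_m/L)u+p[a-u]^++c_g[h-\eta u]^+\ge\alpha(pa+c_gh).$$

Thus $\mathrm{OPT}\ge\alpha G$. □

**Remarks.** Narrow intervals give a ratio close to 1 when $\rho-1\ll\alpha$. They give a deterministic ratio close to 2 when $\alpha\ll\rho-1\le1$. The second regime is relevant when uncovered demand is very expensive, as in an islanded microgrid where $p$ is the value of lost load.

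## 8. CONCLUSION AND FUTURE WORK

With one generator and a long window, the best competitive ratio tends to 1 as the prediction intervals shrink. With two or more, the worst-case ratio stays at 2 for deterministic algorithms and at 4/3 for randomized ones, over whole ranges of widths.

We have not determined the optimal ratios for wider intervals, or where these ranges end. The windows $6W$ and $21W$ are not optimized, and they are longer than the windows used in the experiments of [5]. The optimal ratios for short windows, and for uncertain prices, also remain open.

## 9. REFERENCES

[1] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. In *Proc. ACM SPAA*, 2018. Extended version: arXiv:1807.05112.

[2] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *Proc. APPROX*, 2015.

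[3] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1), 2000.

[4] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[5] M. H. Hajiesmaili, C.-K. Chau, M. Chen, and L. Huang. Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. In *Proc. ACM e-Energy*, 2016.

[6] E. Johnson, A. Lechowicz, and M. Hajiesmaili. Signal-aware workload shifting algorithms with uncertainty-quantified predictors. arXiv:2509.26511, 2025.

[7] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97(5), 2006.

[8] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. In *Proc. ACM SIGMETRICS*, 2013. arXiv:1211.4473.

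[9] A. Menati, S. C.-K. Chau, and M. Chen. Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. In *Proc. ACM e-Energy*, 2022. arXiv:2205.12168.

[10] M. Shi, X. Lin, and S. Fahmy. Competitive online convex optimization with switching costs and ramp constraints. *IEEE/ACM Transactions on Networking*, 29(2), 2021.

[11] B. Sun, J. Huang, N. Christianson, M. Hajiesmaili, A. Wierman, and R. Boutaba. Online algorithms with uncertainty-quantified predictions. In *Proc. ICML*, 2024. arXiv:2310.11558.

[12] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

[13] H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5(1), 1958.
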